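# Optimal Pre-defined Step-sizes for Distributed Evolution Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed evolution strategy (DES) of He et al. replaces step-size adaptation with a sequence fixed before the run. We ask how fast the best such sequence converges, and find the answer with its leading constant. With $M$ workers, $K$ local Gaussian mutations per round and exact comparisons, the smallest expected error after $T$ rounds on any smooth strongly convex function is
$$\exp\left(-(1+o(1))\sqrt{MK\log 2\cdot T\log T}\right).$$
One explicit schedule attains this rate for all such functions, dimensions and starting points. The lower bound holds for every objective and every noise model. We also determine the optimal number of rounds at a prescribed confidence, for exact comparisons and for large minibatches. In particular, no pre-defined schedule converges linearly with positive probability. A non-asymptotic bound, tight on the sphere function, locates the accuracy at which adaptation starts to matter.

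## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^n} f(x)=\mathbb E[F(x;\xi)],$$
where $M$ workers can compare objective values but cannot compute gradients. In DES [1], each worker runs $K$ iterations of a $(1+1)$ evolution strategy (ES), and a server averages the results.

An ES usually enlarges its step-size after a success and shrinks it after a failure, which gives linear convergence on strongly convex landscapes. DES uses a diminishing rule written down in advance. Its authors justify this by noting that only sublinear rates can be expected on their nonconvex landscapes.

What does this choice cost when the landscape does permit linear convergence? The particular rule in [1] is slow there, but another sequence might be fast. Gradient descent converges linearly even with a constant step-size, and an elitist ES simply rejects harmful steps. We therefore optimize over all sequences, with the following findings.

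- The optimal expected error is $\exp(-(1+o(1))\sqrt{\gamma T\log T})$. Here $\gamma=MK\log 2$ for Gaussian sampling, and $\gamma$ is also explicit for the mixture Gaussian sampling of [1].
- One schedule, made of repeated geometric sweeps, is optimal on every smooth strongly convex function. Diminishing rules give at best polynomial rates.
- Error $e^{-N}$ with failure probability $\delta$ takes $(1+o(1))N\Lambda/(\gamma\log\Lambda)$ rounds, where $\Lambda=\log(N/\delta)$.
- For the $(1+1)$-ES on the sphere, pre-defined step-sizes match the order of adaptive ones exactly when $\Lambda=O(n)$.

Section 2 reviews earlier work. Section 3 gives the schedule and its convergence properties, Section 4 treats the dimension, and Section 5 concludes. All proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the $\ell_2$ norm, $e_i$ for the $i$-th coordinate vector, and $z^-=\max\{-z,0\}$. Logarithms are natural. The *log-measure* of a subset of $(0,\infty)$ is its measure under $dr/r$.

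## 2 Related work

With the 1/5 success rule, the $(1+1)$-ES reaches accuracy $\epsilon$ in $\Theta(n\log(1/\epsilon))$ expected iterations on the sphere [2], a result that builds on [3]. It needs $O(n\kappa\log(1/\epsilon))$ expected iterations on smooth Polyak–Łojasiewicz functions with condition number $\kappa$ [4]. For the related three-point method, the rates in [5], [6] are polynomial when the step-sizes are pre-defined. The linear rates there use step-sizes computed from function values.

The closest work concerns blind search. Dietzfelbinger et al. [7] study a one-dimensional process whose step lengths come from one fixed distribution. They prove that the best distribution needs $\Theta(\log^2(1/\epsilon))$ steps. Golovin et al. [8] obtain $O(n\kappa\log^2(n/\epsilon))$ evaluations with a fixed grid of radii. They also state a high-probability bound proportional to $\log(1/\epsilon)$ for radii halved at pre-defined times. With Gaussian sampling, that method has the form (5) below, so our lower bound shows that this statement cannot hold uniformly as $\epsilon\to0$ with $n$ and $\kappa$ fixed. We know of no earlier superlogarithmic lower bound for arbitrary time-dependent schedules.

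Several of our ingredients have precedents. Averaging the usefulness of the steps over logarithmic scales is the idea behind the potential in [7]. Huang and Zhang [9] prove non-convergence of adaptive direct search by combining a run of ascent directions with a summable tail of steps. Our Lemma 2 applies this mechanism at every scale. Geometric step-sizes are classical for subgradient methods [10], as are universal restart schedules for randomized algorithms [11].

## 3 The Proposed Schedule: Geometric Sweeps

The upper bounds use Assumption 1 together with one of the other two.

**Assumption 1.** $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient and minimizer $x_*$. We write $\kappa=L/\mu$.

**Assumption 2.** Comparisons are exact: every worker's objective $f_i$ equals $f$.

**Assumption 3.** $F(\cdot;\xi)$ is continuously differentiable, and $\mathbb E\|\nabla F(x;\xi)-\nabla f(x)\|^2\le\sigma^2$ for all $x$. Each minibatch consists of $b$ independent copies of $\xi$.

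The lower bounds use none of these, and there $x_*$ can be any point. Throughout, $x_0\ne x_*$.

### 3.1 DES with an arbitrary schedule

A *schedule* is a deterministic array of positive numbers $\alpha^t_{i,k}$.

> **Algorithm 1.** For $t=0,1,\dots$:
> 1. Each worker $i$ sets $v_{i,0}=x_t$ and lets $f_i$ be the average of $F$ over a fresh minibatch.
> 2. For $k=0,\dots,K-1$, it draws a fresh mutation vector $u$ and forms $w=v_{i,k}+\alpha^t_{i,k}u$. It sets $v_{i,k+1}=w$ if $f_i(w)\le f_i(v_{i,k})$, and $v_{i,k+1}=v_{i,k}$ otherwise.
> 3. The server sets $x_{t+1}=\frac1M\sum_i v_{i,K}$.

The choice $\alpha^t_{i,k}=\alpha(t+1)^{-1/4}(k+1)^{-1/2}$ gives DES without momentum.

Mutation vectors are independent of each other and of the data. They follow either $\mathcal N(0,I)$ or the mixture Gaussian law $\mathcal M_l^G$ of [1], with $1\le l\le n$. The latter is the law of $\sqrt{n/l}\sum_{j=1}^l z_je_{r_j}$, where the $z_j$ are standard Gaussian, the indices $r_j$ are uniform, and all are independent.

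Let $q$ be the probability that a given coordinate of $u$ is nonnegative:
$$q=\tfrac12\ \text{ for }\mathcal N(0,I),\qquad q=\tfrac12\left(1+(1-1/n)^l\right)\ \text{ for }\mathcal M_l^G.$$
Put $\lambda=MK$ and $\gamma=\lambda\log(1/q)$.

### 3.2 Implementation of the sweeps

A *sweep* with parameters $(a,m,T)$ lasts $T$ rounds. In its round $t=0,\dots,T-1$, all mutations use the step-size $ae^{-t/m}$. The proposed schedule runs sweeps $j=1,2,\dots$ in turn, each starting from the current iterate, with
$$N_j=e^{\sqrt j},\qquad a_j=j,\qquad m_j=\frac{N_j}{2\gamma j},\qquad T_j=\lceil m_jN_j\rceil. \tag{1}$$
It requires no knowledge of $f$, $x_0$ or the budget.

### 3.3 Convergence properties

In this subsection the problem, $x_0$, $M$, $K$ and the mutation law are fixed. In the lower bounds the schedule may depend on all of them.

**Theorem 1.** *(a) For any $F$, as $T\to\infty$,*
$$\inf_{\text{schedules}}\ \mathbb E\min_{t\le T}\|x_t-x_*\|\ \ge\ \exp\left(-(1+o(1))\sqrt{\gamma T\log T}\right).$$
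*(b) Under Assumptions 1 and 2, schedule (1) satisfies*
$$\mathbb E\|x_T-x_*\|\ \le\ \exp\left(-(1-o(1))\sqrt{\gamma T\log T}\right).$$

**Remark (Convergence rate).** For Gaussian sampling, the leading term depends on neither $n$ nor $\kappa$. Knowing the function and the budget does not improve it. Under Assumption 1, the same bounds hold for the gradient norm, the measure used in [1].

Schedule (1) returns to large step-sizes infinitely often. A single decreasing sequence cannot compete with it.

**Proposition 1.** *If $\alpha^t_{i,k}=\bar\alpha_tc_{i,k}$ with $\bar\alpha_t$ nonincreasing, then $\limsup_T T^3\,\mathbb E\|x_T-x_*\|>0$ for any $F$.*

Next, let $T(\epsilon,\delta)$ be the least $T$ for which some schedule gives $\mathbb P\{\|x_T-x_*\|>\epsilon\}\le\delta$. Write
$$N=\log(1/\epsilon),\qquad \Lambda=\log(N/\delta).$$

**Theorem 2.** *Fix $\eta\in(0,1)$. The following hold for all sufficiently small $\epsilon$ and all $\delta\in[\epsilon,1/2]$.*

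*(a) For any $F$, $\ T(\epsilon,\delta)\ge(1-\eta)\dfrac{N\Lambda}{\gamma\log\Lambda}$.*

*(b) Under Assumptions 1 and 2, $\ T(\epsilon,\delta)\le(1+\eta)\dfrac{N\Lambda}{\gamma\log\Lambda}$. One sweep, depending only on $\epsilon,\delta,\eta,\gamma$, achieves this.*

*(c) The same sweep achieves this under Assumptions 1 and 3 if $b\ge\left(\lambda\sigma N^3/(\mu\epsilon\delta)\right)^2$.*

**Corollary 1.** *For any $F$ and any schedule, almost surely,*
$$\limsup_{T\to\infty}\ \frac{\log T}{T\log\log T}\,\log\frac1{\|x_T-x_*\|}\le\gamma .$$
*In particular, linear convergence has probability zero.*

**Remark (Speedup and minibatching).** The optimal number of rounds is asymptotically proportional to $1/(MK)$, so workers and local steps both give a linear speedup. For constant $\delta$, part (c) uses $\epsilon^{-2}\,\mathrm{polylog}(1/\epsilon)$ samples in total.

**Remark (Mixture sampling).** For $l\ll n$ we have $\log(1/q)\approx l/(2n)$. At high accuracy, mixture sampling therefore multiplies the number of rounds by about $(2\log2)\,n/l$. This cancels its saving of a factor $n/l$ in random numbers per mutation.

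**Remark (Momentum and random schedules).** The lower bounds use only the update form (5). With server momentum $\beta$, the virtual sequence $(x_t-\beta x_{t-1})/(1-\beta)$ of [1] has this form. The bounds then apply, up to a constant factor in the error, to the larger of two consecutive errors. By conditioning, they also cover random schedules that are independent of the mutation vectors and the data.

**Remark (Independence).** The obstruction comes from sampling the mutations independently. Suppose $K=1$ and $2n$ workers use the fixed vectors $\pm e_i$. Then every round in the proof of Lemma 1 is good with $c=n^{-1/2}$ and $U=1$. That proof gives linear convergence for an unending sweep with $m=8D$ and $a\ge\rho_0$.

## 4 Dependence on the Dimension

The limits above keep $n$ fixed. The next result has absolute constants and shows when the loss appears.

**Theorem 3.** *Let $M=K=1$ with standard Gaussian sampling. Let $\|x_0-x_*\|=1$, $N\ge4$ and $\delta\in[\epsilon,1/2]$. Define*
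$$\Psi(d)=d+\frac{\Lambda}{\log(2+\Lambda/d)}.$$
*There are absolute constants $c_1,c_2>0$ such that $T(\epsilon,\delta)\ge c_1N\Psi(n)$ for any $F$, while under Assumptions 1 and 2,*
$$T(\epsilon,\delta)\le c_2(N+\log\kappa)\,\Psi(n\kappa).$$
*The upper bound is achieved by one sweep depending only on $n,\kappa,\epsilon,\delta$.*

**Remark (When adaptation matters).** On the sphere $f(x)=\|x-x_*\|^2$, this gives $T(\epsilon,\delta)=\Theta(N\Psi(n))$. This equals the adaptive order $nN$ if and only if $\Lambda=O(n)$.

The number of iterations needed for *expected* error $\epsilon$ lies between $T(\sqrt\epsilon,\sqrt\epsilon)$ and $T(\epsilon/2,\epsilon/2)$, by Markov's inequality and elitism. For $N\ge8$ it is therefore
$$\Theta\left(nN+\frac{N^2}{\log(2+N/n)}\right).$$
So in expectation, adaptation starts to matter at accuracy $e^{-\Theta(n)}$. At constant confidence, the threshold is doubly exponentially small in $n$.

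## 5 Conclusion

Pre-defined step-sizes rule out linear convergence for DES, and geometric sweeps attain the best rate that remains. The leading constant depends only on the probability that all mutations of a round point the wrong way.

The upper bounds assume zero momentum, and Theorem 1(b) assumes exact comparisons. The mixture Rademacher law of [1] is not covered, because its atoms allow a schedule tailored to $x_0$ to hit $x_*$ exactly. Its optimal rate from a generic starting point remains open.

# Supplementary Appendices

We translate so that $x_*=0$. Let $\mathcal F_t$ be generated by the minibatches and mutation vectors of the rounds before $t$. Elementary facts about the mutation laws are collected in Lemma 4.

## Appendix A: Fundamental Lemmas

### A.1 Progress of one sweep

Let $\rho(x)=\sqrt{2(f(x)-f(0))/\mu}$ and $\rho_t=\rho(x_t)$. Assumption 1 gives
$$\|x\|\le\rho(x)\le\sqrt\kappa\,\|x\|,\qquad \|\nabla f(x)\|\ge\mu\rho(x).$$
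Under Assumption 2, $\rho_t$ is nonincreasing, by elitism and convexity.

Call a triple $(c,U,q')$ with $0<c\le1\le U$ *admissible* if, for every unit vector $g$,
$$\mathbb P\{g^Tu\le-c,\ \|u\|^2\le U\}\ge1-q'.$$
For such a triple put $B=2\kappa U/c$ and $D=4MB/c$.

**Lemma 1.** *Let Assumptions 1 and 2 hold and let $(c,U,q')$ be admissible. Run a sweep $(a,m,T)$ with $m\ge D$ from a point with $\rho_0\le Ba$. Put $J=\lfloor m\log(m/D)\rfloor$. Then for every $A>0$,*
$$\mathbb P\left\{\rho_T>\tfrac{Bm}{D}\,ae^{-T/m}\right\}\le Te^{Am}\left((q')^\lambda+e^{-A}\right)^J. \tag{2}$$
*Consequently, as $m\to\infty$, uniformly over $a$, $T$ and starting points with $\rho_0\le a$,*
$$\mathbb P\{\rho_T>mae^{-T/m}\}\le T\exp\left(-(\gamma-o(1))\,m\log m\right). \tag{3}$$

*Proof.* Write $\alpha_t=ae^{-t/m}$. Call a mutation $u$ at the point $v$ *good* if $g^Tu\le-c$ and $\|u\|^2\le U$, where $g=\nabla f(v)/\|\nabla f(v)\|$ (take $g=e_1$ if $v=0$). Call a round good if it contains a good mutation. Revealing the mutations one at a time shows that, given $\mathcal F_t$, round $t$ fails to be good with probability at most $(q')^\lambda$.

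We claim that
$$\text{round } t\text{ is good and }\rho_t\ge B\alpha_t\quad\Longrightarrow\quad\rho_{t+1}\le\rho_t-\frac{c\alpha_t}{4M}. \tag{4}$$
Let worker $i$ draw a good mutation at $v$. If $\rho(v)\ge\rho_t/2$, then $c\rho(v)\ge\kappa U\alpha_t$, and smoothness gives
$$\rho(v+\alpha_tu)^2\le\rho(v)^2-2c\alpha_t\rho(v)+\kappa U\alpha_t^2\le\rho_t^2-c\alpha_t\rho_t/2.$$
If $\rho(v)<\rho_t/2$, then $\rho(v)^2$ already satisfies this bound, because $c\alpha_t\le\rho_t$. In both cases elitism gives $\rho(v_{i,K})^2\le\rho_t^2-c\alpha_t\rho_t/2$. The other workers end with $\rho\le\rho_t$. Since $\rho^2$ is convex,
$$\rho_{t+1}^2\le\rho_t^2-\frac{c\alpha_t\rho_t}{2M}\le\left(\rho_t-\frac{c\alpha_t}{4M}\right)^2,$$
which proves (4).

Let $s\le T$ be the last index with $\rho_s\le B\alpha_s$. If $T-s\le J$, then $\rho_T\le B\alpha_Te^{J/m}\le(Bm/D)\alpha_T$.

Otherwise, rounds $s+1,\dots,s+J$ belong to the sweep. They satisfy $\rho_t>B\alpha_t$ and $\alpha_t\ge\alpha_sD/m$. By (4), each good round among them lowers $\rho$ by at least $B\alpha_s/m$. Since $\rho_{s+1}\le B\alpha_s$, at most $m$ of them are good.

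For a fixed $s$, the number $G$ of good rounds among these $J$ satisfies $\mathbb Ee^{-AG}\le((q')^\lambda+e^{-A})^J$. Markov's inequality and a union bound over $s$ give (2).

For (3), note that $1\le B\le D$ and $J\sim m\log m$. By Lemma 4(c), we can fix the triple and $A$ so that $(q')^\lambda+e^{-A}$ is arbitrarily close to $q^\lambda=e^{-\gamma}$. ∎

### A.2 Stalling at a given scale

Index the $\lambda T$ mutations of the first $T$ rounds by $\nu$. Let $I_t$ be the indices of round $t$, and let $s_\nu$ be the step-size of mutation $\nu$ divided by $M$. Then
$$x_{t+1}=x_t+\sum_{\nu\in S_t}s_\nu u_\nu\qquad\text{for an }\mathcal F_{t+1}\text{-measurable set }S_t\subseteq I_t. \tag{5}$$
Nothing else about the algorithm is used in this subsection.

Let $\bar u=\mathbb E\|u\|_\infty$ and $\Gamma=\lambda2^\lambda$. For a parameter $W\ge1$, define
$$h(y)=\begin{cases}4\bar uWy,&y<1/W,\\ \log(1/q),&1/W\le y\le\Gamma,\\ 2^\lambda/y,&y>\Gamma,\end{cases}\qquad\qquad H(r)=\sum_\nu h(s_\nu/r).$$
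Given $r$, call mutation $\nu$ *small*, *medium* or *large* according to which of the three ranges contains $s_\nu/r$. Every mutation contributes the same amount to the integral of $H$, so
$$\int_0^\infty H(r)\frac{dr}r=\lambda T\int_0^\infty h(y)\frac{dy}y=T(\gamma\log W+C), \tag{6}$$
where $C=4\lambda\bar u+\gamma\log\Gamma+1$.

**Lemma 2.** *Suppose $H(r)\le W$ and $t_0\le T$. On the event $\|x_{t_0}\|_\infty\ge r$,*
$$\mathbb P\left\{\min_{t_0\le t\le T}\|x_t\|_\infty\ge r/2\ \middle|\ \mathcal F_{t_0}\right\}\ge\tfrac12e^{-H(r)}.$$

*Proof.* Let $X$ be the sum of $s_\nu\|u_\nu\|_\infty$ over the small mutations of rounds $t_0,\dots,T-1$. It is independent of $\mathcal F_{t_0}$, and $\mathbb EX\le rH(r)/(4W)\le r/4$. Hence $X\le r/2$ with probability at least $1/2$.

Let $\mathcal G_t$ be generated by $\mathcal F_t$ and all small mutation vectors. The other mutation vectors of round $t$ are independent of $\mathcal G_t$. Take the first coordinate at which $x_t$ has largest modulus. Call a mutation of round $t$ *outward* if its entry there is zero or has the sign of the entry of $x_t$, with $\operatorname{sign}0=1$. Call round $t$ *idle* if:

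1. all its medium mutations are outward; and
2. $\|x_t+\sum_{\nu\in S}s_\nu u_\nu\|_\infty>r$ for every $S\subseteq I_t$ that contains a large mutation.

Given $\mathcal G_t$, the medium mutations are outward independently, each with probability $q$. Condition on them as well. Lemma 4(a) and a union bound show that condition 2 fails with probability at most
$$z=\sum_{\nu\in I_t\text{ large}}2^{\lambda-1}r/s_\nu\le\tfrac12.$$
Since $1-z\ge e^{-2z}$, round $t$ is idle with probability at least $\exp(-\sum_{\nu\in I_t}h(s_\nu/r))$ given $\mathcal G_t$.

Multiply these bounds over $t$. With conditional probability at least $\frac12e^{-H(r)}$, we have $X\le r/2$ and all rounds from $t_0$ on are idle. An idle round either ends with $\|x_{t+1}\|_\infty>r$, or lowers the norm by at most the total length of its small mutations. The norm therefore stays at least $r-X\ge r/2$. ∎

**Lemma 3.** *Let $Z=\min_{t\le T}\|x_t\|_\infty$ and $T>\max\{1,1/\|x_0\|_\infty\}$. If $r\le T^{-3}$ and $H(r)\le W$, then*
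$$\mathbb P\{r/2\le Z\le rT^2\}\ge\tfrac12e^{-H(r)}\left(\mathbb P\{Z\le r\}-2^\lambda/T\right). \tag{7}$$

*Proof.* Let $O$ be the event that $x_t\ne0$ and $\|x_{t+1}\|_\infty\le T^{-2}\|x_t\|_\infty$ for some $t<T$. Lemma 4(b), with a union bound over rounds and subsets, gives $\mathbb P(O)\le2^\lambda/T$.

Let $\tau$ be the first time with $\|x_\tau\|_\infty\le rT^2$. Then $\tau\ge1$. On $\{Z\le r\}\setminus O$ we have $\tau\le T$ and $\|x_\tau\|_\infty>r$. Apply Lemma 2 on each event $\{\tau=t_0,\ \|x_{t_0}\|_\infty>r\}$, and sum over $t_0$. ∎

## Appendix B: Proof of Theorem 1 and Proposition 1

**Proof of Theorem 1(a).** Fix $\eta>0$ and put $W=(1+\eta)\sqrt{\gamma T\log T}$. Suppose that $T$ is large and some schedule has $\mathbb EZ\le e^{-W}$.

Let $r\in[8e^{-W},T^{-3}]$. Markov's inequality gives $\mathbb P\{Z\le r\}-2^\lambda/T\ge1/2$. If $H(r)\le W$, then (7) yields
$$e^{-W}\ge\mathbb EZ\ge\frac r2\cdot\frac14e^{-H(r)},\qquad\text{that is,}\qquad H(r)\ge W+\log(r/8).$$
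The last inequality also holds if $H(r)>W$, since $r<1$. Integrating it over this range of $r$ and using (6) gives
$$\tfrac12\left(W-3\log T-\log8\right)^2\le T(\gamma\log W+C).$$
The left side is asymptotic to $\frac12(1+\eta)^2\gamma T\log T$, and the right side to $\frac12\gamma T\log T$. This is a contradiction once $T$ exceeds a threshold that does not depend on the schedule. Finally, $\|\cdot\|\ge\|\cdot\|_\infty$. ∎

**Proof of Theorem 1(b).** Sweep $j$ ends at time $\bar T_j=T_1+\dots+T_j$. Comparison with an integral gives $\bar T_j\sim e^{2\sqrt j}/(2\gamma\sqrt j)$. Hence
$$\gamma\bar T_j\log\bar T_j\sim N_j^2,\qquad \bar T_{j+1}\sim\bar T_j. \tag{8}$$
Put $\Delta_j=N_j-N_{j-1}$. From (1),
$$\gamma m_j\log m_j\sim\frac{N_j}{2\sqrt j}\sim\Delta_j,\qquad\log T_j=o(\Delta_j),\qquad\log(a_jm_j)=o(N_j).$$

Fix $\eta\in(0,1)$. Say that sweep $j$ *succeeds* if it ends with $\rho\le e^{-(1-\eta)N_j}$. When $j\ge\rho_0$, the sweep starts with $\rho\le a_j$, so (3) applies. Thus there is $j_0$ such that each sweep $j\ge j_0$ fails with conditional probability at most $e^{-(1-\eta)\Delta_j}$, given the past.

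For $i\ge j_0$, sweeps $i+1,\dots,j$ therefore all fail with probability at most $e^{-(1-\eta)(N_j-N_i)}$. Split according to the last successful sweep $i\in[j_0,j]$, if there is one. As $\rho_t$ is nonincreasing,
$$\mathbb E\rho_{\bar T_j}\le\sum_{i=j_0}^je^{-(1-\eta)N_i}e^{-(1-\eta)(N_j-N_i)}+\rho_0e^{-(1-\eta)(N_j-N_{j_0})}\le\left(j+\rho_0e^{N_{j_0}}\right)e^{-(1-\eta)N_j}.$$
For $\bar T_j\le T<\bar T_{j+1}$ we have $\|x_T\|\le\rho_{\bar T_j}$. Now use (8) and let $\eta\to0$. ∎

**Proof of Proposition 1.** Suppose first that $\bar\alpha_T\ge T^{-2}$ for infinitely many $T$. For such $T$, every $s_\nu$ in the first $T$ rounds is at least $c'T^{-2}$, with $c'>0$ constant. For $r<\|x_0\|_\infty$, Lemma 4(a) and a union bound over rounds and nonempty subsets give $\mathbb P\{Z\le r\}\le2^\lambda T^3r/c'$. Taking $r=c'2^{-\lambda-1}T^{-3}$ gives $\mathbb EZ\ge r/2$ for all large such $T$.

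Otherwise the step-sizes are summable. Choose $t_0$ so that the mutations from round $t_0$ on have expected total $\ell_\infty$ length at most $\|x_0\|_\infty/4$. With probability at least $q^{\lambda t_0}/2$, all earlier mutations are outward and the later ones have total length at most $\|x_0\|_\infty/2$. On this event, $\|x_t\|_\infty\ge\|x_0\|_\infty/2$ for all $t$. ∎

## Appendix C: Proof of Theorem 2 and Corollary 1

Since $\log N\le\Lambda\le2N$, all estimates below are uniform in $\delta$.

**Proof of (a).** Let $T=\lfloor(1-\eta)N\Lambda/(\gamma\log\Lambda)\rfloor$ and $W=\Lambda$. For small $\epsilon$ we have $N\le T\le N^2$. Fix a schedule and put $p=\mathbb P\{Z\le\epsilon\}$.

By (6), $\int H\,dr/r\le(1-\eta+o(1))N\Lambda$. Because $1-\eta<(1-\eta/2)^2$, the set where $H>(1-\eta/2)\Lambda$ has log-measure at most $(1-\eta/2)N$. The interval $(2\epsilon,T^{-3}]$ has log-measure $N-O(\log N)$. It therefore contains a set of log-measure at least $\eta N/3$ on which $H\le(1-\eta/2)\Lambda$.

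Integrate (7) over this set. The event on its left side implies $Z>\epsilon$. For each value of $Z$, that event occurs for a set of $r$ of log-measure at most $\log(2T^2)$. Hence
$$(1-p)\log(2T^2)\ge\frac{\eta N}6e^{-(1-\eta/2)\Lambda}\left(p-\frac{2^\lambda}T\right).$$
Also, $Ne^{-(1-\eta/2)\Lambda}=\delta e^{\eta\Lambda/2}\ge\delta N^{\eta/2}$. For small $\epsilon$ we obtain
$$1-p\ge\delta N^{\eta/3}\left(p-2^\lambda/T\right). \tag{9}$$
If $p\ge1-\delta\ge1/2$, then (9) gives $1\ge N^{\eta/3}/4$, which is false for small $\epsilon$. Thus $\mathbb P\{\|x_t\|>\epsilon\}>\delta$ for every $t\le T$. ∎

**Proof of (b).** Use the sweep
$$a=N,\qquad m=\frac{(1+\eta/2)\Lambda}{\gamma\log\Lambda},\qquad T=\lceil m\log(mN/\epsilon)\rceil=(1+o(1))\,mN.$$
Then $mae^{-T/m}\le\epsilon$, and $\rho_0\le a$ for small $\epsilon$. By (3), the failure probability is at most
$$2mNe^{-(1+\eta/2-o(1))\Lambda}=2m\delta\,e^{-(\eta/2-o(1))\Lambda}\le\delta/2.\qquad∎$$

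**Proof of (c).** Run the exact and the minibatch algorithms with the same mutation vectors. The exact run is independent of the minibatches. The two runs coincide unless some comparison along the exact run is decided differently by its minibatch.

Consider one comparison, at the point $v$ with step-size $\alpha$. Write $u=R\omega$ with $\|\omega\|=1$, and define
$$\phi(s)=\frac{f(v+s\omega)-f(v)}s.$$
The minibatch version of $\phi(s)$ is unbiased. Its variance is at most $\sigma^2/b$, as one sees by writing it as an average of directional derivatives along the segment and applying Jensen's inequality. By Chebyshev's inequality, given $v$ and $u$, the two decisions differ with probability at most $\min\{1,\sigma^2/(b\,\phi(\alpha R)^2)\}$.

Strong convexity makes $\phi(s)-\mu s/2$ nondecreasing. By Lemma 4(d), given $v$ and $\omega$, the variable $\phi(\alpha R)$ has density at most $2/(\mu\alpha)$. The decisions therefore differ with probability at most
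$$\frac2{\mu\alpha}\int_{\mathbb R}\min\left\{1,\frac{\sigma^2}{bz^2}\right\}dz=\frac{8\sigma}{\mu\alpha\sqrt b}.$$

Every step-size of the sweep is at least $\epsilon/m$. Since $m=o(N)$, we have $8Tm\le N^3/2$ for small $\epsilon$. A union bound over the $\lambda T$ comparisons shows that the runs differ with probability at most $\lambda\sigma N^3/(2\mu\epsilon\sqrt b)\le\delta/2$. Adding the bound $\delta/2$ from (b) completes the proof. ∎

**Proof of Corollary 1.** Apply (9) with $\delta=1/2$ and $N=(1+\eta)^k$, and call the corresponding horizon $t_k$. This gives $p\le2N^{-\eta/3}+2^\lambda/t_k$, which is summable in $k$. By the Borel–Cantelli lemma, almost surely, for all large $k$ and $t_{k-1}<T\le t_k$,
$$\log\frac1{\|x_T\|}\le(1+\eta)^k\le\left(\frac{1+\eta}{1-\eta}+o(1)\right)\frac{\gamma T\log\log T}{\log T}.$$
Let $\eta\to0$ along a sequence. ∎

## Appendix D: Proof of Theorem 3

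**Upper bound.** The triple $(1/4,8n,3/4)$ is admissible, because $\mathbb P\{g^Tu\le-1/4\}>0.4$ and $\mathbb P\{\|u\|^2>8n\}\le1/8$. It gives $D=1024n\kappa$.

Put $m=C_0\Psi(n\kappa)$, $\zeta=\log(m/D)$ and $w=\Lambda/(n\kappa)$. For a large enough absolute constant $C_0$,
$$e^\zeta=\frac{C_0}{1024}\left(1+\frac w{\log(2+w)}\right)\ge e^{50}\sqrt{2+w}.$$
Thus $\zeta\ge50$ and $m\zeta\ge C_0\Lambda/2\ge10\Lambda$. Also $\zeta=O(N)$, because $w\le2N$.

Take $a=\sqrt\kappa/B$ and $T=\lceil m(N+\zeta+\frac12\log\kappa)\rceil$, which has the claimed order. Then $\rho_0\le Ba$, and the threshold in (2) is at most $\epsilon$. Moreover, $T\le m(N+2m)\le Nm^2\le Ne^m$. With $A=3$, (2) bounds the failure probability by
$$Te^{3m}(0.8)^{m\zeta-1}\le Ne^{5m-0.2m\zeta}\le Ne^{-0.1m\zeta}\le Ne^{-\Lambda}=\delta.$$

**Lower bound.** The law of $\|x+\alpha u\|$ depends on $x$ only through $\|x\|$. It is a scaled noncentral chi law, so it increases stochastically with $\|x\|$. Since $\|x_{t+1}\|\ge\min\{\|x_t\|,\|x_t+\alpha_tu_t\|\}$, induction shows that $\|x_T\|$ stochastically dominates $Y_T$, where
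$$Y_0=1,\qquad Y_{t+1}=\min\{Y_t,\ \|Y_te_1+\alpha_tu_t\|\}.$$
Suppose that $\mathbb P\{Y_T>\epsilon\}\le\delta$. We bound $T$ from below in two ways.

*Step 1: $T\ge nN/12$.* This is the line-search argument of Jägersküpper, as used in [2]. Write $u^{(i)}$ for the coordinates of $u_t$. Minimizing over all real step-sizes gives
$$\log\frac{Y_t}{Y_{t+1}}\le\frac12\log\left(1+\frac{(u^{(1)})^2}{\sum_{i\ge2}(u^{(i)})^2}\right).$$
For $n\ge4$, the mean of the right side is at most $1/(2(n-3))$. For $n\le3$, Lemma 4(b) bounds the mean of the left side by $\log2+1/2$. Both bounds are at most $6/n$. Hence $N/2\le\mathbb E\log(1/Y_T)\le6T/n$.

If $\Lambda<9$, then $\Psi(n)\le14n$ and we are done.

*Step 2: the case $\Lambda\ge9$.* Put $W=n+\Lambda$ and redefine
$$h(y)=\begin{cases}2Wy,&y<1/W,\\ \min\{1,12/(ny)\},&y\ge1/W,\end{cases}\qquad H(r)=\sum_{t<T}h(\alpha_t/r).$$
Then
$$\int_0^\infty H(r)\frac{dr}r=T\left(3+\log\frac{12W}n\right)\le10\,T\log(2+\Lambda/n). \tag{10}$$

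Fix $r<1/3$ with $H(r)\le W$, and call step $t$ small if $\alpha_t<r/W$. When $Y_t\le3r$, step $t$ can move the chain only on the event
$$E_t=\{\alpha_t\|u_t\|^2<6r\,(e_1^Tu_t)^-\}.$$
For $n\ge2$, the independence of $\|u\|$ and $u/\|u\|$ gives
$$\mathbb E\frac{(e_1^Tu)^-}{\|u\|^2}=\frac1{\sqrt{2\pi}}\cdot\frac{\mathbb E[1/\|u\|]}{\mathbb E\|u\|}=\frac1{\sqrt{2\pi}\,(n-1)}\le\frac1n.$$
Hence $\mathbb P(E_t)\le\min\{1/2,\,6r/(n\alpha_t)\}$. For $n=1$ this bound is immediate. So for a step that is not small, $E_t$ fails with probability at least $e^{-h(\alpha_t/r)}$.

The small steps lower $Y$ by at most $\sum\alpha_t(e_1^Tu_t)^-$ in total. This sum has mean at most $rH(r)/(4W)\le r/4$, so it is at most $r/2$ with probability at least $1/2$. These events involve different mutation vectors and are independent. Therefore, from any value in $[r,3r]$ at any time, the chain stays at least $r/2$ until time $T$ with probability at least $\frac12e^{-H(r)}$.

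Next consider the step at which $Y$ first enters $[0,3r]$. The open balls of radius $r$ centered at $0$ and at $2re_1$ are disjoint, and both lie in the ball of radius $3r$ about $0$. The second has at least as much Gaussian mass as the first, since its center is closer to $Y_te_1$. So, conditionally on entering at this step, the chain lands in $[r,3r]$ with probability at least $1/2$.

For $r\in(2\epsilon,1/3)$, the chain enters $[0,3r]$ by time $T$ with probability at least $1/2$. For such $r$ with $H(r)\le W$, we conclude that
$$\mathbb P\{r/2\le Y_T\le3r\}\ge\tfrac18e^{-H(r)}. \tag{11}$$

Suppose now that $T\le N\Lambda/(80\log(2+\Lambda/n))$. By (10), the set where $H>\Lambda/2$ has log-measure at most $N/4$. The interval $(2\epsilon,1/3)$ has log-measure $N-\log6\ge N/2$. Integrating (11) over the rest of this interval gives
$$\delta\log6\ge\frac N{32}e^{-\Lambda/2}=\frac\delta{32}e^{\Lambda/2},$$
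which is false for $\Lambda\ge9$. Together with Step 1, this proves the lower bound. ∎

## Appendix E: Auxiliary Lemma

**Lemma 4.** *Let $u$ follow $\mathcal N(0,I)$, or $\mathcal M_l^G$ with $l\le n$.*

*(a) For $y\in\mathbb R^n$ and $r,s>0$, $\ \mathbb P\{\|y+su\|_\infty\le r\}\le r/s$.*

*(b) Let $w$ be a fixed linear combination of independent copies of $u$. For $y\ne0$ and $0<\theta\le1/2$, $\ \mathbb P\{\|y+w\|_\infty\le\theta\|y\|_\infty\}\le\theta$.*

*(c) For every $q'>q$ there is an admissible triple $(c,U,q')$.*

*(d) Given $u/\|u\|$, the length $\|u\|$ has a density bounded by $1$.*

*Proof.* In the mixture case, condition on the sampled indices. In both cases $u$ is then a centered Gaussian vector on a coordinate subspace, with independent coordinates of variance at least $1$.

(a) Some coordinate of $su$ has density at most $1/(s\sqrt{2\pi})$, and it must fall in an interval of length $2r$.

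(b) Choose $i$ with $|y_i|=\|y\|_\infty$. The coordinate $w_i$ is a centered, possibly degenerate, Gaussian variable. It must fall in an interval of length $2\theta|y_i|$ at distance at least $|y_i|/2$ from $0$. Every centered Gaussian density is at most $1/(|z|\sqrt{2\pi e})$ at $z$. The probability is thus at most $4\theta/\sqrt{2\pi e}\le\theta$.

(c) A unit vector $g$ has a coordinate of modulus at least $n^{-1/2}$. That coordinate is perturbed with probability $2(1-q)$, and $g^Tu$ then has conditional variance at least $1/n$. With $\Phi$ the standard normal distribution function, the required probability is at least
$$2(1-q)\,\Phi(-c\sqrt n)-n/U.$$
This tends to $1-q$ as $c\to0$ and $U\to\infty$.

(d) Given also the direction, $\|u\|$ is a chi variable multiplied by a factor of at least $1$. By Stirling's lower bound for the gamma function, every chi density is at most $\sqrt{e/\pi}<1$. Averaging over the indices preserves the bound. ∎
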